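# Exact Sparse Group Hard Thresholding in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bi-level selection asks for a model with at most $s_1$ features drawn from at most $s_2$ groups. Hard thresholding enforces both budgets by projecting onto this set in every iteration. The known exact projection is a dynamic program whose running time can be cubic in the number $p$ of features, so faster methods have either changed the model or accepted an inexact projection. We prove that neither concession is asymptotically necessary. Our main contributions are: (1) a deterministic algorithm that, for groups of equal or comparable size and for all budgets, computes the exact projection in time $p^{1+\varepsilon}$ for every fixed $\varepsilon>0$, up to a polynomial in the precision of the input; (2) a recursion that locates the feature threshold while it searches for the groups, so that the choice of features inside a group adds almost nothing to the cost of choosing the group. The exponent is optimal up to $\varepsilon$.

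**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Bi-level selection, hard thresholding, exact projection, dynamic programming, geometry of numbers

## 1. INTRODUCTION

Hard thresholding is attractive because it works with the sparsity budgets themselves and needs no continuous surrogate. With one budget, on features or on groups, its projection step is a sort. Two budgets are much harder, because the selected groups compete for a common supply of features.

Formally, let $G_1,\dots,G_m$ partition $p$ features. Xiang, Yang and Ye [17] proposed to minimize the least squares loss under both budgets by projected gradient steps. Each step solves the **Sparse Group Hard Thresholding (SGHT)** problem

$$\underset{\boldsymbol x}{\text{minimize}}\ \ \tfrac12\|\boldsymbol x-\boldsymbol v\|_2^2\qquad\text{subject to}\quad \|\boldsymbol x\|_0\le s_1,\quad \#\{i:\boldsymbol x_{G_i}\ne0\}\le s_2. \tag{1}$$

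Equivalently, one chooses a feasible set of features with the largest total *score*, the score of feature $j$ being $v_j^2$. They solved this problem in time $O(s_1s_2p+p\log p)$. When the budgets are constant fractions of $p$ and $m$, this is of order $p^3$ for groups of bounded size and $p^{5/2}$ for $\sqrt p$ groups of size $\sqrt p$. Matrix searching [1] speeds up the same recursion to $O(ms_1s_2)$, which leaves $p^3$ and $p^2$. Baldassarre et al. [2] gave a polynomial dynamic program for a more general model with overlapping groups. Faster methods give every group its own budget [15], replace the projection by a two-step threshold [18], or use greedy or approximate projections [9, 10].

The difficulty is arithmetic. Give group $i$ exactly $w_i$ nonzero scores, each equal to $C+(C+q_i)/w_i$ with $C$ large. If some $s_2$ of the numbers $w_i$ add up to $s_1$, the optimum is such a family of whole groups with the largest total $q_i$. Thus SGHT contains knapsack with a cardinality constraint. Nevertheless, the following holds.

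**THEOREM 1.** *For every $\varepsilon>0$ there are a constant $c$ and a deterministic algorithm with the following property. Given a vector $\boldsymbol v$ with $B$-bit integer entries, a partition into $m$ groups and budgets $s_1,s_2$, it returns an optimal solution of Problem (1) in time*
$$O\big((p+(mw)^{1+\varepsilon})(B+\log p)^c\big),\qquad w=\min\{s_1,\max_i|G_i|\}.$$

If the largest group is within a constant factor of the average, as in the usual model with equal groups, then $mw=O(p)$. The bound then matches the cost of reading the input, up to $p^\varepsilon$ and the dependence on precision.

The closest techniques come from recent work on subset sum [5, 12] and on integer programs with a fixed number of constraints. The latter is due to Chen, Mao and Zhang [4], Zhou [19], Jansen and Schumacher [11], and Chen, Lian, Mao and Zhang [3]. The outline of our recursion is that of [4]. Targets are covered by Macbeath regions of the fractional cost, a thin region gives a smaller problem, and a thick one reveals a new integer coordinate. These results do not cover Problem (1), which has a constraint for every group tying its features to its selection. Fixing the feature threshold removes those constraints, but there are up to $p$ thresholds to try. Listing every size of a group as a separate option loses a factor $w$, and the options are not independent variables.

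Our contribution is to remove this obstacle. (1) We measure geometry with a truncated relaxation, in which no single group can move far. (2) We show that either an optimal solution can trade many features at nearly one price, or its threshold lies near a short list of computable values. We also build the rounding reserve from dissociated sets, a standard tool [16], in place of the inverse theorem of Conlon, Fox and Pham [6]. No result of [3, 4, 5, 11, 12, 19] is used without proof.

Section 2 presents the algorithm, Section 3 proves that its output is optimal, and Section 4 bounds its running time. Section 5 concludes, and the longest proof is in the Appendix. For notation, we keep the $w$ largest scores of each group, pad with zeros to length $w$, and write $N=mw$. We may assume $1\le s_2\le m$ and $1\le s_1\le s_2w$. Since scores are nonnegative, we may open exactly $s_2$ groups and take exactly $s_1$ features from them. An open group may contribute none.

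## 2. OPTIMIZATION ALGORITHM

Fix $\delta>0$ with $1/\delta$ an integer at least $1000$. Let $L$ be the least power of two with $L\ge B+\log_2N$, and let $Q$ be the least power of two with $Q^{1/\delta^4}\ge N^\delta$. Put
$$R=Q^{1/\delta^2},\qquad K=R^{1/\delta^2}=\Theta(N^\delta),\qquad K_1=K/R^2,\qquad K_0=K/R^4 .$$
Implied constants depend only on $\delta$, the notation $\tilde O$ hides $L^{O(1)}$, and $o(\cdot)$ refers to $N\to\infty$. We assume that $N$ is large and that each of the finitely many $\tilde O(1)$ factors below is at most $Q^{1/10}$. Otherwise $N=\tilde O(1)$, and the algorithm of [17] is fast enough.

### 2.1 Subproblems

A *subproblem* has a dimension $r\ge0$, a center $t_0\in\mathbb Q^r$, and a box $\Omega=\prod_k[-\omega_k,\omega_k]$ with integers $\omega_k\ge K$. We write $V$ for the volume of $\Omega$ and $\|\cdot\|$ for the norm with unit ball $\Omega$. The subproblem also has a vector $e\in\mathbb Z^r$, a bound $D$ with $De\in\Omega$, and a subset of the groups.

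Group $i$ has an *opening vector* $a_i\in\mathbb Z^r\cap\Omega/K$, an integer opening cost, and a list of $n_i$ *units* with nondecreasing integer prices. Units come in consecutive blocks of $K$ with equal price. Either $D\ge K$ is a power of two, or $D=0$, $e=0$ and there are no units. The *options* of group $i$ are:

- *off*, with vector $0$ and cost $0$;
- *on with $j$ units* for $0\le j\le n_i$, with vector $a_i+je$ and cost equal to the opening cost plus the first $j$ prices.

A *selection* $X$ picks one option per group. We denote its total vector, cost and number of units by $\sigma(X)$, $c(X)$ and $U(X)$, and let $o_i(X)$ indicate that group $i$ is on. Call $X$ *optimal* if no selection with the same vector is cheaper. Exchanging two units shows:

> **(E)** Among the groups that are on in an optimal selection, no used unit has a higher price than an unused unit.

An optimal $X$ is *relevant* if $\sigma(X)\in t_0+\Omega$, $U(X)\le D$, and every group uses a multiple of $K$ units. To *solve* the subproblem is to fill a table on the integer points of $t_0+\Omega$ with two properties. Each finite entry is the cost of a selection with that vector, recoverable by back pointers. For each relevant $X$, the entry at $\sigma(X)$ is $c(X)$.

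To *rebase at price $\lambda$*, let $b_i$ count the units of group $i$ with price at most $\lambda$, and make the option with $b_i$ units the new opening option. Rebasing *upward* keeps the on options with $j\ge b_i$. Rebasing *downward* keeps those with $j\le b_i$: it replaces $e$ by $-e$ and lists the first $b_i$ units in reverse order with negated prices. The off option is always kept, and kept options retain their vectors and costs. By (E), an optimal selection survives in at least one direction.

Section 4 shows, independently of Section 3, that every subproblem we create satisfies
$$r\le 8/\delta,\qquad V\le N^8,\qquad D\le N^4. \tag{2}$$
Throughout, $\Gamma=2^{O(L)}$ is a power of two bounding the absolute values of all prices and of the costs of all selections.

### 2.2 Truncated Relaxation and Cells

Put $u=D/K_1$. A subproblem is *short* if all $n_i\le u$, and *long* otherwise. Put $M=D/Q$ in the short case and $M=LD$ in the long case.

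An option is *truncated* if it has at most $u$ units. A *fractional selection* assigns each group a distribution on its truncated options, and $\sigma,c,U,o_i$ extend linearly. With $\Lambda$ the least power of two above $\Gamma N^{10}$, define
$$f(t)=\min_x\{c(x)+\Lambda\|t-\sigma(x)\|\},$$
where $x$ ranges over fractional selections. This function is convex and $\Lambda$-Lipschitz, and $f\ge-\Gamma$.

For $\phi\in\mathbb R^r$, subtract $\phi\cdot(\text{vector})$ from the cost of each option. Then shift the costs of each group so that its cheapest truncated option costs zero. We call the results *reduced costs* and denote their total by $\rho_\phi$. Thus $c(x)=\rho_\phi(x)+\ell_\phi(\sigma(x))$ for an affine function $\ell_\phi$ with slope $\phi$.

The *section* at $t$ of height $\gamma$ is the symmetric convex body
$$S(t,\gamma)=\{h\in L\Omega:\ \Delta(t,h)\le\gamma\},\qquad \Delta(t,h)=f(t+h)+f(t-h)-2f(t).$$
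It is a clipped projection of a Macbeath region, as in [3, 11]. Note that $\Delta(t,\cdot)$ is convex and vanishes at $0$. A section is *fat* if it contains $\Omega/R$. Every section of height $2\Lambda$ is fat.

Let $\gamma_0=N^{-\Theta(1)}$ be a sufficiently small power of two, fixed in Lemma 3. For each power of two $\gamma\in[\gamma_0,2\Lambda]$, scan the integer points $t\in t_0+6L\Omega$ with $S(t,\gamma)$ fat. Keep $t$ unless it lies in $t'+S(t',\gamma)/8$ for a point $t'$ already kept at this height. The kept pairs $(t,\gamma)$ are the *cells*, and a cell *covers* $t+S(t,\gamma)/8$. The last two parts of the next lemma are the classical packing argument [7].

**LEMMA 1.**

*(a) Let $\phi$ be a subgradient of $f$ at $t$. Then $f(t)=\ell_\phi(t)$, and $f-\ell_\phi\le\gamma$ on $t+S(t,\gamma)$. If $x$ attains $f(t')$, then $0\le\rho_\phi(x)\le f(t')-\ell_\phi(t')$.*

*(b) Let $t$ be the vector of a truncated selection, $\gamma\le16\Gamma$ and $h\in S(t,\gamma)$. If $x$ attains $f(t+h)$, then $\|t+h-\sigma(x)\|\le1/N$.*

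*(c) If $t'\in t+S(t,\gamma)/8$, then $S(t,\gamma)/4\subseteq S(t',\gamma)\subseteq4S(t,\gamma)$.*

*(d) The sections of the cells have total volume $\tilde O(V)$, and there are $\tilde O(R^r)$ cells.*

PROOF. (a) The Lipschitz bound gives $\phi\cdot h\le\Lambda\|h\|$, which implies the last claim. The nonnegative function $f-\ell_\phi$ vanishes at the vector of a truncated selection of reduced cost zero. It is minimized at $t$, so it vanishes there. The bound on the section follows.

(b) We have $f(t+h)\le2f(t)+\gamma-f(t-h)\le19\Gamma$, so the penalty term is at most $20\Gamma$.

(c) Subtract $\ell_\phi$ from $f$, and suppose only that $t'\in t+S(t,\gamma)/2$. For $h\in S(t,\gamma)$, both points $t'\pm h/2$ lie in $t+S(t,\gamma)$. Hence $\Delta(t',h/2)\le2\gamma$ and $h/4\in S(t',\gamma)$. Under the stated hypothesis this gives $t\in t'+S(t',\gamma)/2$, and we exchange the two points.

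(d) Fix $\gamma$ and omit it from the notation. Let $t_1$ be kept before $t_2$. If $t_1+S(t_1)/136$ met $t_2+S(t_2)/136$, then (c) would give $S(t_2)\subseteq16S(t_1)$, and so $t_2\in t_1+S(t_1)/8$. These small copies are therefore disjoint. They lie in $t_0+7L\Omega$, each section has volume at least $V/R^r$, and there are $O(L)$ heights. □

For a cell $(t,\gamma)$, write $S=S(t,\gamma)$ and fix a subgradient $\phi$ at $t$. Let $\mathcal C$ be the convex set of fractional selections $x$ with
$$\sigma(x)\in t+S/8,\qquad \rho_\phi(x)\le2\gamma,\qquad U(x)\le4LD. \tag{3}$$

### 2.3 Children

A *child* keeps a set $I$ of *live* groups. The other groups are *frozen*, and each has a reference value $z_i\in[0,1]$. The child is specified by its vectors, a bound $D'$, a center and a symmetric convex body $W\subset\mathbb R^{r'}$. In every case below, $W$ contains $K$ times each live opening vector and $D'$ times the child's vector $e$. Moreover, $W/\sqrt K$ contains $r'$ independent integer vectors.

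We convert this description into a subproblem as follows. If $D'<K$, delete all units and set the bound and $e$ to zero. This loses no selection that uses at most $D'$ units in multiples of $K$. Basis reduction [14] gives a basis of $\mathbb Z^{r'}$ in which $W\subseteq\Omega'\subseteq O(1)W$ for a box $\Omega'$. Its half-sides are at least $\sqrt K$ and may be taken integral. All live vectors vanish in the coordinates whose half-side is below $K$, and we drop these coordinates. The resulting volume $V''$ and dimension $r''$ satisfy
$$V''=O(\operatorname{vol}W),\qquad V''K^{-r''/2}=O(K^{-r'/2}\operatorname{vol}W). \tag{4}$$

**Common construction.** This applies to a cell with $Me\in4S$, integers $b_i\ge0$, and a number $E$ with $D'\le E\le8LD$. Put $\bar b_i=\min(b_i,u)$ and $a_i'=a_i+\bar b_ie$. The *deviation* of an on option with $j$ units is $|j-\bar b_i|$, and that of an off option is zero. Write $\operatorname{dev}(x)$ for the total.

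Find $x_0\in\mathcal C$ with $\operatorname{dev}(x_0)\le E$, and set $z_i=o_i(x_0)$. If no such $x_0$ exists, there is no child. Let $W_0=S+[-E,E]e$. Compute linear forms $\psi_1,\dots,\psi_r$ such that the unit ball of $|h|_\psi=\max_k|\psi_k(h)|$ lies between $W_0$ and $O(1)W_0$. With constants $C_1,C_2$ from Lemma 4, take
$$I=\{i:\ b_i\le u,\ |a_i'|_\psi\le C_1/K\},\qquad W=\{h:|h|_\psi\le C_2\},$$
and center $\sum_{i\in I}z_ia_i'$.

**Shrinking children.** For each cell with $Me\in4S$ and $8\Omega/R\not\subseteq S$, apply the common construction with $b_i=0$, $E=4LD$ and $D'=D$.

**Rebasing children.** These exist only when $D>0$. For each cell with $Me\in4S$, consider the prices
$$\lambda=\phi\cdot e+\frac{k\gamma}{16LM},\qquad k\in\mathbb Z,\quad|k|\le40L. \tag{5}$$
Apply the common construction with the numbers $b_i$ of that price and $E=8M$. Create one child rebased upward with $D'=D/Q$, and one rebased downward with $D'=4M$.

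Two more rebasing children need no cell. The first is the subproblem itself with $D'=D/Q$. The second keeps the groups with $n_i\le D/K$, rebased downward at $\lambda=+\infty$. It has $D'=4M$, $z=0$, center $t_0$ and $W=8L\Omega$.

**Lifting children.** Let $\langle s\rangle\in(-\frac12,\frac12]$ be the residue of $s$ modulo $1$. For each cell with $\mathcal C\ne\emptyset$, fix $x_0\in\mathcal C$ and set $z_i=o_i(x_0)$. Try every $\theta\in[0,1)^r$ with $\omega_k\theta_k\in\mathbb Z$ for all $k$. Put
$$I=\{i:|\langle\theta\cdot a_i\rangle|\le R^{10}/K\},\qquad \tilde a=(a,\ \theta\cdot a-\langle\theta\cdot a\rangle)\in\mathbb Z^{r+1}.$$
We say that $\theta$ *passes* if the following hold.

- **(T1)** $D|\langle\theta\cdot e\rangle|\le R^5$, and $\tilde e$ and the $\tilde a_i$ with $i\in I$ span $\mathbb R^{r+1}$.
- **(T2)** Every $x\in\mathcal C$ satisfies $\sum_{i\notin I}\big[o_i(x)(1-z_i)+z_i(1-o_i(x))\big]\le K$.
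- **(T3)** Every $x\in\mathcal C$ satisfies $\big|\sum_{i\in I}(o_i(x)-z_i)\langle\theta\cdot a_i\rangle\big|\le R^{11}$.

If some $\theta$ passes, choose one. Its child has vectors $\tilde a_i$ and $\tilde e$, bound $D'=D$, center $\sum_{i\in I}z_i\tilde a_i$, and
$$W=\{(h,s):\ \|h\|\le R^{12},\ |\theta\cdot h-s|\le R^{12}\}.$$

---
**Algorithm 1** SOLVE

**Input:** a subproblem. **Output:** its table.

1. If $r=0$, choose the cheapest option of each group and return.
2. Construct the cells and the children.
3. For each child:
   - Call SOLVE on it. Map its table back to $\mathbb Z^r$ by undoing the change of coordinates and forgetting a lifted coordinate. Keep the least cost at each point.
   - Add the frozen groups one at a time by dynamic programming, with all their options. At each stage keep only the points of $t_0-\sum z_ia_i+8L\Omega$, where the sum is over the frozen groups not yet added.
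4. Return the entrywise minimum of these tables on $t_0+\Omega$.
---

## 3. OPTIMAL SOLUTION OF SGHT

We first turn SGHT into two subproblems, and then show that Algorithm 1 loses no relevant selection.

Take $r=2$, $a_i=(1,0)$, $e=(0,1)$ and $t_0=(s_2,Ks_1)$. We break ties with the perturbation used in [3, 19]. Let $\chi_i=\sum_{l=0}^{8/\delta}(i\Theta)^l$, where $\Theta$ is a sufficiently large fixed power of $N$, and let $P$ be a still larger fixed power. Group $i$ has opening cost $\chi_i$. Each of its features, in decreasing order of score, gives $K$ units of price $\chi_i-P\cdot\text{score}$.

For a fixed set of open groups, the cheapest $Ks_1$ units can be taken in whole blocks. Also, $P$ exceeds the total perturbation. Hence some optimal selection with vector $t_0$ uses whole blocks, and any optimal selection with vector $t_0$ identifies an optimal set of groups for Problem (1).

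**LEMMA 2.** *In time $\tilde O(m)$ one can find a price $\lambda$ such that every optimal selection with vector $t_0$ survives a rebasing at $\lambda$ and then uses at most $3Kw$ units.*

PROOF. Put $s=Ks_1$ and $\hat w=Kw$. Let $h_i(\lambda)$ be the least value of $\text{cost}-\lambda j$ over the on options of group $i$. Choose $\lambda$ to maximize the concave function given by $\lambda s$ plus the sum of the $s_2$ smallest $h_i(\lambda)$. With prefix sums, a value and a supergradient take time $\tilde O(m)$. The breakpoints are rationals with $O(L)$ bits, so bisection finds $\lambda$. At this price, there are minimizers $Z^-,Z^+$ of $c-\lambda U$, among selections with $s_2$ groups on, such that $U(Z^-)\le s\le U(Z^+)$.

Suppose an optimal $X$ with vector $t_0$ uses at least $2\hat w$ units of price above $\lambda$. Choose such an $X$ sharing the most open groups with $Z^+$. By (E), $X$ uses all units of price at most $\lambda$ in its open groups. So it has at least as many units as $Z^+$ in every shared group. The two sets of open groups differ, since otherwise $U(X)>U(Z^+)$. Comparing totals, we find a group $i$ open only in $X$ and a group $i'$ open only in $Z^+$, with sizes $j\le j'$.

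Replace $i$ by $i'$ with size $j'$. Since $h_{i'}(\lambda)\le h_i(\lambda)$, this does not increase $c-\lambda U$. If $j<j'$, remove $j'-j\le\hat w$ units of price above $\lambda$ from the other groups, which strictly improves $X$. If $j=j'$, the new selection is optimal, so group $i$ used no unit of price above $\lambda$. This contradicts the choice of $X$.

The symmetric argument with $Z^-$ shows that fewer than $2\hat w$ units of price below $\lambda$ are unused in open groups. Prices in different groups differ modulo $P$, so at most $\hat w$ units have price exactly $\lambda$. Now apply (E). □

The two *roots* are the upward and downward rebasings at this price. Both have $\Omega=[-K,K]\times[-K^2w,K^2w]$, and $D$ is the least power of two with $D\ge3Kw$. An optimal selection with vector $t_0$ is relevant in one of them.

**LEMMA 3.** *If $r\ge1$, $t$ is the vector of a truncated selection and $\gamma\le8\gamma_0$, then $S(t,\gamma)$ is not fat.*

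PROOF. We first show that, for any $\phi$, at most $r$ groups have two options of equal reduced cost. Otherwise the vector differences in $r+1$ such groups satisfy a nontrivial integer relation. By (2), its coefficients $y_i$ can be taken of size $N^{O(1)}$. The cost differences satisfy the same relation. Distinct options of group $i$ come from distinct options of the initial instance, so their costs differ by $k_i\chi_i$ modulo $P$, with $0<|k_i|\le Kw+1$. For $P$ large this gives $\sum y_ik_i\chi_i=0$. For $\Theta$ large it follows that $\sum y_ik_i\,i^l=0$ for $0\le l\le r$. This contradicts the invertibility of a Vandermonde matrix.

The subgradients at $t$ are the maximizers of $\phi\mapsto\ell_\phi(t)$ subject to $\sum_k\omega_k|\phi_k|\le\Lambda$. One of them solves $r$ independent integer equations, each describing a facet of this constraint or a tie between two options. Its coordinates have a common denominator of size $N^{O(1)}$. Choose $\gamma_0$ so that every positive reduced cost for such a $\phi$ is at least $8\gamma_0$.

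Let $h\in S(t,\gamma)$, and let $x$ attain $f(t+h)$. By Lemma 1(a), $x$ puts total mass at most $1$ on options of positive reduced cost. Truncated options have norm at most $2/K_1$. Hence $\sigma(x)$ is within $O(1/K_1)$ of a point that does not depend on $h$. By Lemma 1(b), the section has diameter $O(1/K_1)=o(1/R)$. □

A child *captures* a relevant selection $X$ if $X|_I$ is a relevant selection of the child and
$$\sum_{i\notin I}|o_i(X)-z_i|\le5LK .$$
Optimality of $X|_I$ is automatic, since an improvement in the child would improve $X$.

**LEMMA 4.** *Let $X$ be relevant. Suppose the set $\mathcal C$ of a cell contains a selection $y$ with $o_i(y)=o_i(X)$ for all but at most $K$ groups.*

*(a) Consider a child of this cell from the common construction. Suppose $\operatorname{dev}(y)\le E$, and $X|_I$ is a selection of the child with at most $D'$ units. Then the child captures $X$.*

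*(b) A lifting child of this cell captures $X$.*

PROOF. (a) Put $\tau_i=o_i(y)-z_i$, and call $\sum_{i\in H}|\tau_i|$ the *weight* of a set $H$ of groups. Suppose $H$ has weight $O(K)$, and let $h=\sigma(y|_H)-\sigma(x_0|_H)$. By (3), $\|h\|=O(L)$.

Let $\bar t$ be the vector of $(y+x_0)/2$. Replacing this average on $H$ by $y$ or by $x_0$ gives two fractional selections with vectors $\bar t\pm h/2$. Their costs add up to
$$c(y)+c(x_0)\le2\ell_\phi(\bar t)+4\gamma\le2f(\bar t)+4\gamma .$$
Thus $\Delta(\bar t,h/2)\le4\gamma$, and $h\in O(1)S(\bar t,\gamma)\subseteq O(1)S$ by Lemma 1(c). The vector $\sum_{i\in H}\tau_ia_i'$ differs from $h$ by an element of $[-2E,2E]e$. Therefore
$$\Big|\sum_{i\in H}\tau_ia_i'\Big|_\psi=O(1). \tag{6}$$
Let $C_1\ge1$ be this bound for sets of weight at most $K+1$.

Divide the groups with $\tau_i\ne0$ and $|a_i'|_\psi>C_1/K$ into $2r$ classes, according to an index $k$ attaining the norm and the sign of $\tau_i\psi_k(a_i')$. A class of weight at least $K$ would contain a subset of weight in $[K,K+1]$ that violates the choice of $C_1$.

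For $x\in\{y,x_0\}$ we also have $\sum_io_i(x)\bar b_i\le U(x)+\operatorname{dev}(x)=O(LD)$. So the groups with $b_i>u$ have weight $O(LK_1)\le K$. The frozen groups thus have weight $O(K)$, and (6) applies to them.

The sum of $\tau_ia_i'$ over all groups differs from $\sigma(y)-\sigma(x_0)\in S/4$ by an element of $[-2E,2E]e$. Subtracting the frozen part, we obtain (6) for $H=I$. Passing from $y$ to $X$ changes at most $K$ indicators, and each live opening vector has $\psi$-norm at most $C_1/K$. The units of $X|_I$ contribute norm at most $1$, since $D'\le E$. Hence the vector of $X|_I$ is within $W$ of the center, for a suitable constant $C_2\ge C_1$.

(b) Condition (T2) gives $\sum_{i\notin I}|o_i(X)-z_i|\le2K$. Since $\|\sigma(X)-\sigma(x_0)\|=O(L)$ and both use $O(LD)$ units, the vector $\sigma(X|_I)-\sum_{i\in I}z_ia_i$ has norm $O(L)$. By (T1) and (T3), the form $\theta\cdot h-s$ has absolute value at most $R^{11}+R^{10}+R^5$ on the corresponding lifted vector. That vector therefore lies in $W$. □

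We now construct the selection $y$ that Lemma 4 requires. Fix a relevant $X$, and suppose that neither of the two rebasing children without a cell captures it.

Assume first that $D>0$. Then $X$ uses at least $D/Q$ units, or the first of those children would capture it. Also, at least $4M$ units are unused among the first $u$ units of its open groups. Otherwise $\sum_io_i(X)\min(n_i,u)<D+4M\le5LD$. Then at most $5LK$ open groups would have $n_i>D/K$, and the second child would capture $X$.

Call the $D/Q$ most expensive used units *removable*. Call the $4M$ cheapest of the unused units just counted *spare*. Break ties by position, so that in each group both kinds form intervals adjacent to the size chosen by $X$. Let $\lambda_-$ be the least removable price and $\lambda_+$ the greatest spare price. By (E), all removable and spare units have prices in $[\lambda_-,\lambda_+]$. Put
$$\beta=LM(\lambda_+-\lambda_-).$$
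Let $F_0$ be the set of groups in which $X$ uses more than $u$ units. It has at most $K_1$ elements, contains no spare unit, and is empty in the short case. Obtain $Y$ from $X$ by cutting these groups down to $u$ units and adding the $2M$ cheapest spare units. If $D=0$, simply put $Y=X$, $F_0=\emptyset$ and $\beta=0$.

The *gap* of a truncated selection $y$ is $c(y)-f(\sigma(y))\in[0,2\Gamma]$. Let $g_k$ be the least gap of a truncated selection that differs from $Y$ only in $F_0$ and in at most $kK_0$ other groups. Take the first $k\ge0$ for which
$$g_k\le\gamma_0\qquad\text{or}\qquad g_{k+1}\ge g_k/2 .$$
Then $k=O(L)$. Let $Y^\circ$ attain $g=g_k$, let $F\supseteq F_0$ be its set of exceptional groups, and put $t^\circ=\sigma(Y^\circ)$. We have $|F|\le2K_1$, $U(Y^\circ)\le3D+2M\le4LD$ and $t^\circ\in t_0+6L\Omega$.

When $D>0$, the groups of $F$ contain only $O(LK_0u)=o(M)$ spare units. So $Y^\circ$ can gain $M$ spare units, and it can lose $M$ spare units. This gives $\Delta(t^\circ,Me)\le2g+\beta$. Let $\gamma_1$ be the least power of two with $\gamma_1\ge4\max(g,\beta,\gamma_0)$. Then $Me\in S(t^\circ,\gamma_1)$, and Lemma 1 yields
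$$Me\in4S\quad\text{and}\quad Y^\circ\in\mathcal C\qquad\text{for every cell of height at least }\gamma_1\text{ that covers }t^\circ. \tag{7}$$

The next lemma says that a gap which survives all small corrections has an arithmetic cause. Its proof is in the Appendix.

**LEMMA 5.** *Suppose $S(t^\circ,\gamma_1)$ is fat, $g>\gamma_0$ and $g\ge\beta$. Then every cell of height $\gamma_1$ that covers $t^\circ$ has a lifting child.*

**PROPOSITION 1.** *If $r\ge1$, every relevant selection is captured by a child. Consequently, Algorithm 1 solves its subproblem.*

PROOF. We may assume that the construction above applies. There are three cases.

*Case 1: $S(t^\circ,\gamma_1)$ is not fat.* Let $\gamma>\gamma_1$ be the least power of two at which the section is fat. Since $S(t^\circ,\gamma)\subseteq2S(t^\circ,\gamma/2)$, it does not contain $2\Omega/R$. By Lemma 1(c), a cell of height $\gamma$ that covers $t^\circ$ has $8\Omega/R\not\subseteq S$. Its shrinking child captures $X$, by (7) and Lemma 4(a).

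In the remaining cases $S(t^\circ,\gamma_1)$ is fat, so $\max(g,\beta)>\gamma_0$ by Lemma 3. Take a cell of height $\gamma=\gamma_1$ that covers $t^\circ$.

*Case 2: $g\ge\beta$.* Apply Lemma 5 and Lemma 4(b).

*Case 3: $\beta>g$.* We have $\rho_\phi(Y^\circ)\le2\gamma$. The reduced cost stays nonnegative when $Y^\circ$ gains or loses $M$ spare units. Hence
$$\lambda_--2\gamma/M\le\phi\cdot e\le\lambda_++2\gamma/M .$$
Also $\gamma/(8LM)<\lambda_+-\lambda_-\le\gamma/(4LM)$. So the list (5) contains a price $\lambda\in(\lambda_-,\lambda_+)$.

Suppose $X$ survives the upward rebasing at $\lambda$. It uses fewer than $D/Q$ units of price above $\lambda$. This bounds both its units in the child and the deviation of its truncation.

Otherwise $X$ survives the downward rebasing. Among the first $u$ units of its open groups, fewer than $4M$ are unused and have price at most $\lambda$. This bounds the deviation of its truncation. It also bounds its units in the child, because live groups have $b_i\le u$.

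In either event $\operatorname{dev}(Y^\circ)\le4M+2M+|F|u\le8M$, and Lemma 4(a) applies.

For the last claim we use induction on the recursion tree, which is finite by Section 4. The table of a capturing child holds the cost of $X|_I$. At each later stage, the partial vector of $X$ is $\sigma(X)$ minus its vector on the frozen groups not yet added. This is within $(5L+2)\Omega$ of the center of the region kept in Step 3. So the final entry at $\sigma(X)$ is at most $c(X)$. Every finite entry belongs to an actual selection, so equality holds. □

## 4. COMPLEXITY ANALYSIS

We first bound the work in one subproblem. Prefix sums of the prices are stored once, and each subproblem refers to them by offsets and a direction.

Each geometric task in Section 2 involves $O(1)$ totals of a fractional selection: its vector, cost, units and deviation, or a linear form in the $o_i$. The possible totals form a polytope of fixed dimension with vertices of $\tilde O(1)$ bits. Linear optimization over this polytope separates over the groups. In one group, the objective is convex or concave in $j$ on each side of $\bar b_i$. Binary search therefore gives an optimization oracle running in time $\tilde O(m)$.

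The epigraph of $f$, the sections and the totals allowed by $\mathcal C$ are described by $O(1)$ copies of such polytopes and $O(1)$ explicit inequalities. We use the polynomial equivalence of optimization and separation for rational polyhedra [8]. With $\tilde O(1)$ oracle calls it lets us optimize over these sets, find subgradients, write a feasible point as a combination of $O(1)$ selections, and approximate $W_0$ by a parallelepiped within a constant factor. So each task takes time $\tilde O(m)$. Scanning $\tilde O(V)$ points against $\tilde O(R^r)$ cells takes time $\tilde O(mVR^r)$. So does testing at most $V$ vectors $\theta$ per cell.

There are $\tilde O(R^r)$ children, and each region in Step 3 has $\tilde O(V)$ integer points. On each coset of $\mathbb Ze$, adding the on options of a group is a $(\min,+)$ convolution with a convex sequence. Matrix searching [1] does this in linear time, after missing entries are replaced by large numbers and the sequence is extended with steep slopes. Adding a group therefore takes time $\tilde O(V)$, however many units it has. The work in one subproblem is $\tilde O(mVR^r)$, apart from computing and reading the tables of its children.

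It remains to add up the volumes. Define
$$\Phi=V\,K^{-r/2}\max(D,1)\times\begin{cases}\sqrt Q&\text{if the subproblem is long,}\\1&\text{if it is short.}\end{cases}$$
The roots have $\Phi\le N^4$. Since $V\ge K^r$, we have $\Phi\ge\sqrt V\max(D,1)\ge K^{r/2}$. So (2) holds whenever $\Phi\le N^4$. Given (2) for the parent, we estimate each type of child using (4) and Lemma 1(d).

- **Shrinking.** Here $W\subseteq O(LQ)S$, because $Me\in4S$. The symmetric body $S\subseteq L\Omega$ misses a point of $8\Omega/R$. It thus lies in a slab of relative width $O(1/R)$ and has volume $\tilde O(V/R)$. As $Q^r\le R^{8\delta}$, the potential drops by a factor of at least $R^{1/2}$. These children have total volume $\tilde O(R^{8\delta}V)$.
- **Rebasing.** Here $W\subseteq O(1)S$, except for two children with $W\subseteq8L\Omega$. The total volume is $\tilde O(V)$. Either $D'\le4D/Q$, or a long parent is rebased downward. In the latter event $D'=4LD$ and each live group has at most $u$ units, so the child is short. The potential drops by a factor of at least $Q^{1/3}$.
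- **Lifting.** Here $\operatorname{vol}W=2R^{12(r+1)}V=O(K^{100\delta}V)$ and $r'=r+1$. The potential drops by a factor of at least $K^{1/3}$. These children have total volume $\tilde O(K^{108\delta}V)$.

By induction, (2) holds everywhere and the recursion has depth $O(1)$. A path with $k_1$ shrinking steps and $k_2$ lifting steps satisfies $R^{k_1/2}\le N^4$ and $K^{k_2/3}\le N^4$. There are $O(1)$ sequences of step types, and a root has volume $4K^3w$. The total volume of all subproblems is therefore
$$\tilde O\big(K^3w\cdot N^{64\delta}\cdot N^{1296\delta}\big).$$
Since $R^r\le K$, the total time is $\tilde O(N^{1+1400\delta})$ after sorting the input. We take the better of the two root entries at $t_0$ and keep the $s_1$ largest scores in its open groups. Choosing $\delta\le\varepsilon/1400$ proves Theorem 1. □

*Remark 1.* The projection is exact, so it can replace the dynamic program in the iterative methods of [17] with their error bounds unchanged. For comparable groups and logarithmic precision, an iteration then costs one gradient evaluation plus $O(p^{1+\varepsilon})$.

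*Remark 2.* The proof uses only that the scores are nonnegative integers of $O(B)$ bits. It applies to any separable loss for which the gain from keeping a coordinate has this form, for example the $\ell_1$ distance or the squared distance with sign constraints.

## 5. CONCLUSIONS

For groups of comparable size, exact selection under two budgets has the same running time exponent as selection under one. The result is asymptotic. Its constants and its exponent of $B$ grow quickly as $\varepsilon$ decreases, and we make no claim of a practical speedup. For very unequal groups $mw$ can be much larger than $p$, and we do not obtain almost linear time there. That case, and a running time independent of the precision, remain open.

## 6. REFERENCES

[1] A. Aggarwal, M. Klawe, S. Moran, P. Shor, and R. Wilber. Geometric applications of a matrix-searching algorithm. *Algorithmica*, 2:195–208, 1987.

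[2] L. Baldassarre, N. Bhan, V. Cevher, A. Kyrillidis, and S. Satpathi. Group-sparse model selection: Hardness and relaxations. arXiv:1303.3207, 2013.

[3] L. Chen, J. Lian, Y. Mao, and G. Zhang. Bounded integer programming via min-plus convolution. arXiv:2611.24386, 2026.

[4] L. Chen, Y. Mao, and G. Zhang. Bounded integer programming in almost $N^{2d}$ time. arXiv:2610.25955, 2026.

[5] L. Chen, Y. Mao, and G. Zhang. Subset sum and integer programming feasibility test in near-optimal time. arXiv:2610.12953, 2026.

[6] D. Conlon, J. Fox, and H. T. Pham. Homogeneous structures in subset sums and non-averaging sets. Preprint, 2023.

[7] G. Ewald, D. G. Larman, and C. A. Rogers. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika*, 17:1–20, 1970.

[8] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

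[9] C. Hegde, P. Indyk, and L. Schmidt. Approximation algorithms for model-based compressive sensing. *IEEE Transactions on Information Theory*, 61(9):5129–5147, 2015.

[10] P. Jain, N. Rao, and I. Dhillon. Structured sparse regression via greedy hard-thresholding. arXiv:1602.06042, 2016.

[11] K. Jansen and B. Schumacher. Preprint on bounded integer programming, 2026. Cited as described in Sections 1.1 and 2 of [3].

[12] C. Jin and X. Mao. Subset sum in almost-linear time. arXiv:2610.20742, 2026.

[13] R. Kannan and L. Lovász. Covering minima and lattice-point-free convex bodies. *Annals of Mathematics*, 128(3):577–602, 1988.

[14] A. K. Lenstra, H. W. Lenstra, and L. Lovász. Factoring polynomials with rational coefficients. *Mathematische Annalen*, 261:515–534, 1982.

[15] I. Roth, M. Kliesch, A. Flinth, G. Wunder, and J. Eisert. Reliable recovery of hierarchically sparse signals for Gaussian and Kronecker product measurements. arXiv:1612.07806, 2016.

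[16] T. Tao and V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.

[17] S. Xiang, T. Yang, and J. Ye. Simultaneous feature and feature group selection through hard thresholding. In *KDD*, 2014.

[18] Y. Zhang, Z. Li, S. Liu, and J. Yin. A minimax optimal approach to high-dimensional double sparse linear regression. arXiv:2305.04182, 2023.

[19] H. Zhou. Bounded knapsack in truly subquadratic time. arXiv:2611.15792, 2026.

## APPENDIX

## A. PROOF OF LEMMA 5

We use the flatness theorem [13]: *if a compact convex set in a $d$-dimensional space misses a translate of a full-rank lattice, then some nonzero linear form, integral on the lattice, varies by $O(d^2)$ on the set.*

Write $\gamma=\gamma_1$. By hypothesis,
$$\gamma<8g,\qquad g_{k+1}\ge g/2,\qquad M(\lambda_+-\lambda_-)\le g/L,$$
and $S(t^\circ,\gamma)$ contains $\mathcal B=\operatorname{conv}(\Omega/R\cup\{\pm Me\})$. In this proof $\phi$ is a subgradient at $t^\circ$, and $\rho=\rho_\phi$. Put
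$$\mu=K/R^5,\qquad \eta=1/(QL^2),\qquad \nu=\eta M/L .$$
We will use the estimates
$$\tilde O(\mu)/K_0=o(\eta),\qquad \tilde O(\mu)\,u=o(\nu),\qquad \eta M\le D/(QL). \tag{8}$$
If $D=0$, omit everything that concerns units, including the last coordinate of $\mathbb R^{J+1}$ below.

**Step 1: the gap is spread over many groups.** We have $\rho(Y^\circ)=g$. Let $F'$ consist of $F$ and the $K_0$ other groups with the largest reduced cost in $Y$, or all of them if fewer remain. Resetting $F'$ to truncated options of reduced cost zero gives a selection admitted in the definition of $g_{k+1}$. Its gap is at most its reduced cost. So $Y$ has reduced cost at least $g/2$ outside $F'$, and at most $g/K_0$ in each group outside $F'$.

Call a truncated option *cheap* if its reduced cost is at most $g/K_0$. Call a group outside $F'$ *free* if its off option and some on option are both cheap. For any other group $i\notin F'$, all cheap options have indicator $o_i(Y)=o_i(X)$.

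Since $Y^\circ$ can gain or lose $M$ spare units, $\phi\cdot e\in[\lambda_--g/M,\ \lambda_++g/M]$. Put $\kappa=\lambda_--\phi\cdot e$. Then $|\kappa|\le2g/M$, and every removable or spare unit satisfies
$$\text{price}-\phi\cdot e\in[\kappa,\ \kappa+g/(LM)]. \tag{9}$$

**Step 2: a reserve.** A family of vectors is *dissociated* if its subset sums are distinct. By (2) and counting, a dissociated family of opening vectors has at most $J^*=O(L)$ members.

From the free groups, repeatedly remove a maximal family with dissociated opening vectors. Call these families *layers*; they may be empty. By maximality, every vector remaining after a layer is a $\{-1,0,1\}$-combination of that layer. The lattices generated by the layers therefore decrease.

A strict decrease lowers the rank or at least doubles the covolume, which always lies between $1$ and $N^{O(1)}$. So there are $O(L)$ strict decreases. Among the first $\tilde O(\mu)$ layers, some $2\mu J^*+1$ consecutive ones thus generate the same lattice. Let $d_1,\dots,d_J$ be the vectors of the last of them. Let $T$ be the set of groups in all earlier layers, so $|T|=\tilde O(\mu)$. Let $H$ be the set of groups outside $F'\cup T$.

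Every free $i\in H$ has $a_i=\sum_jq_{ij}d_j$ with $q_i\in\{-1,0,1\}^J$. For the groups of the last layer we take $q_i$ to be a coordinate vector.

Assign $2\mu$ of the other consecutive layers to each $j$. Such a layer has two subsets whose sums differ by $d_j$. Initially open the first subset in $\mu$ of these layers and the second subset in the other $\mu$, with the remaining groups of those layers off. Leave the rest of $T$ as in $Y$. Switching layers between their two subsets shows:

> **(R)** There is a vector $v_0$ in the lattice generated by the $d_j$, with $\|v_0\|\le|T|/K$, that has the following property. For every $q\in\mathbb Z^J\cap[-\mu,\mu]^J$, some choice of cheap options on $T$ has opening vectors summing to $\sum_{i\in T}o_i(X)a_i+v_0+\sum_jq_jd_j$.

**Step 3: fractional room.** For a fractional selection $y$ of the groups in $H$, define
$$\zeta(y)=\Big(\sum_{i\in H\text{ free}}(o_i(y)-o_i(Y))\,q_i,\ \ U(y)-U(Y|_H)\Big)\in\mathbb R^{J+1}.$$
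Let $\pi(q,s)=\sum_jq_jd_j+se$. If $y$ has the indicators of $Y$ on the groups that are not free, then $\pi\zeta(y)=\sigma(y)-\sigma(Y|_H)$. This holds in particular when $y$ is *cheap*, that is, supported on cheap options. We claim that
$$\{\pi\zeta(y):\ y\text{ cheap},\ \rho(y)\le g/16\}\supseteq\mathcal B/256. \tag{10}$$

Let $h\in\mathcal B/128$, and let $x$ attain $f(t^\circ+h)$. Lemma 1 and convexity give $\rho(x)\le\gamma/128\le g/16$ and $\|\sigma(x)-t^\circ-h\|\le1/N$. Restrict $x$ to $H$. Move its mass on options that are not cheap, which is at most $K_0$, to truncated options of reduced cost zero. Call the result $y$.

The restriction and the moved mass change the displacement from $Y^\circ$ by opening vectors of total weight $O(K_1)$ and by a multiple of $e$. The opening vectors have total norm $O(1/R^2)$. The multiple is at most $(|F_0|+\tilde O(K_0))u=o(M)$, because $|F_0|u\le M/L$ in both the long and the short case. Hence $\pi\zeta(y)-h\in\mathcal B/256$. The set on the left of (10) is compact and convex, so comparing support functions proves the claim.

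In particular, $\pi$ is onto $\mathbb R^r$. Fix a cheap $y_*$ with $\pi\zeta(y_*)=0$ and $\rho(y_*)\le g/16$. Define
$$\mathcal K=\eta\,\{\zeta(y):\ y\text{ cheap},\ \rho(y)\le g/8\}+\big([-\mu/2,\mu/2]^J\times[-\nu,\nu]\big).$$
By (10) and $\|v_0\|=\tilde O(R^{-5})$, we have $\pi(\mathcal K)\supseteq-v_0+\Omega/R^2$.

**Step 4: the slice $\mathcal K_0=\mathcal K\cap\pi^{-1}(-v_0)$ has no integer point.** Suppose $\alpha\in\mathcal K_0$ is integral, and let $y$ be the fractional selection in a representation of $\alpha$. We construct an improvement of $X$.

Let $M_H\le2M$ be the number of units that $Y$ adds to $X$ on $H$, so that $\zeta(X|_H)=(0,-M_H)$. Let each group of $H$ keep its option in $X$ with probability $1-\eta$, and switch to an option drawn from $y$ otherwise. Record $J+4$ expectations:

- the $J+1$ coordinates of $\zeta$;
- the reduced cost;
- the numbers of removable and of spare units lying in groups that switch.

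Consider the distributions on the same alternatives that have these expectations. They form a polytope, and at a vertex all but at most $J+4$ groups make a deterministic choice. In each remaining group, choose an alternative of least reduced cost from its support. This gives a selection $X'$ on $H$.

A group of $H$ has at most $u$ removable and $u$ spare units. So the rounding changes each of the first $J$ coordinates by $O(L)$ and each unit count by $O(Lu)$. It does not increase the reduced cost. By (8), the integer vector
$$(q,s)=\alpha-\big(\zeta(X')-\zeta(X|_H)\big)$$
satisfies $q\in[-\mu,\mu]^J$ and $s=-\eta M_H+O(\nu)$.

Use $X'$ on $H$, use the choice (R) for $q$ on $T$, and keep $X$ on $F'$. Let $s'$ be the change in the number of units on $T$, so $|s'|\le|T|u\le\nu$. Since $\pi(\alpha)=-v_0$, the total vector is now $\sigma(X)-(s-s')e$.

We restore it by changing the number of units by $s-s'=-\eta M_H+O(\nu)$. This has absolute value at most $3\eta M\le3D/(QL)$. The change is possible, because at least half of the removable units and half of the spare units lie in groups that we have not touched.

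The new selection has vector $\sigma(X)$, so its change in cost equals its change in reduced cost. That change has three parts.

- *On $H$.* Step 1 gives $\rho(Y|_H)\ge g/2-|T|g/K_0$. By (9), $\rho(X|_H)\ge g/2-M_H\kappa-o(g)$. The change is at most $\eta(-3g/8+M_H\kappa+o(g))$.
- *On $T$.* The options of $X$ there are truncated, so their reduced costs are nonnegative. The change is at most $|T|g/K_0=o(\eta g)$.
- *The final units.* By (9), the change is $-\eta M_H\kappa+O(\eta g/L)$.

The total is at most $-\eta g(3/8-o(1))<0$. This contradicts the optimality of $X$.

**Step 5: the new coordinate.** The affine space $\pi^{-1}(-v_0)$ contains an integer point by (R). The slice $\mathcal K_0$ is nonempty and contains none. So $\ker\pi\ne0$, and the flatness theorem applies. It gives a nonzero linear form $\xi$ on $\ker\pi$, integral on $\ker\pi\cap\mathbb Z^{J+1}$, along which $\mathcal K_0$ has width $O(L^2)$.

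Extend $\xi$ linearly to $\mathbb R^{J+1}$. The concave function $h\mapsto\max\{\xi(\alpha):\alpha\in\mathcal K,\ \pi(\alpha)=h\}$ has a supergradient at the interior point $-v_0$. Subtract its composition with $\pi$ from $\xi$. Now $\xi$ attains its maximum $\xi^*$ over $\mathcal K$ on $\mathcal K_0$.

Let $\alpha\in\mathcal K$ with $\|\pi(\alpha)\|\le R/2$. Choose $\alpha'\in\mathcal K$ with $\pi(\alpha')+v_0=-(\pi(\alpha)+v_0)/R^3$. Then $(\alpha+R^3\alpha')/(1+R^3)\in\mathcal K_0$. Since $\xi(\alpha')\le\xi^*$, this gives $\xi(\alpha)\ge\xi^*-O(L^2R^3)$.

Modulo $1$, the form $\xi$ defines a character of the subgroup $\pi(\mathbb Z^{J+1})$ of $\mathbb Z^r$. Characters extend from subgroups, so some $\theta\in\mathbb R^r$ satisfies
$$\theta\cdot\pi(\alpha)\equiv\xi(\alpha)\pmod 1\qquad\text{for all }\alpha\in\mathbb Z^{J+1}. \tag{11}$$
Round each $\theta_k$ to a multiple of $1/\omega_k$. Add the rounding error, composed with $\pi$, to $\xi$, and reduce $\theta$ modulo $\mathbb Z^r$. This preserves (11) and the restriction of $\xi$ to $\ker\pi$. It changes $\xi(\alpha)$ by at most $r\|\pi(\alpha)\|$. Therefore $\xi$ varies by at most $R^4$ on $\{\alpha\in\mathcal K:\|\pi(\alpha)\|\le R/2\}$.

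Moving from $\eta\zeta(y_*)$ along the axes of the box in $\mathcal K$ bounds the coefficients of $\xi$. The first $J$ have absolute value at most $2R^4/\mu=2R^9/K$, and the last at most $R^4/\nu\le R^5/D$. By (11), for every free $i\in H$,
$$\langle\theta\cdot a_i\rangle=\xi(q_i,0),\quad|\xi(q_i,0)|\le R^{10}/K,\qquad \langle\theta\cdot e\rangle=\xi(0,1),\quad|\xi(0,1)|\le R^5/D. \tag{12}$$
Next let $y$ be cheap with $\rho(y)\le24g$ and $\|\pi\zeta(y)\|=O(L)$. Then $y_*+(y-y_*)/384$ has reduced cost at most $g/8$. Hence
$$|\xi(\zeta(y)-\zeta(y_*))|\le384R^4/\eta\le R^5. \tag{13}$$

**Step 6: $\theta$ passes.** By (12), all free groups of $H$ are live. The linear map $\alpha\mapsto(\pi(\alpha),\ \theta\cdot\pi(\alpha)-\xi(\alpha))$ sends the coordinate vectors to $\tilde d_1,\dots,\tilde d_J,\tilde e$. It is onto $\mathbb R^{r+1}$, because $\pi$ is onto and $\xi$ is nonzero on $\ker\pi$. Together with (12), this proves (T1).

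Let $x\in\mathcal C$. By (3) and Lemma 1, we have $\sigma(x)-t^\circ\in S/4\subseteq S(t^\circ,\gamma)$ and $c(x)\le f(\sigma(x))+2\gamma$. So $\rho(x)\le3\gamma\le24g$, and $x$ puts mass at most $24K_0$ on options that are not cheap. The same holds for the reference $x_0$.

The $i$th term in (T2) is the probability that independent draws from $x$ and $x_0$ have different indicators. If $i\in H$ is not free, this requires a draw that is not cheap. The sum in (T2) is therefore at most $|F'|+|T|+48K_0\le K$.

Finally, turn $x$ and $x_0$ into cheap fractional selections $y$ and $y_0$ on $H$, as in Step 3. Both satisfy the hypotheses of (13), and both use $O(LD)$ units. By (12) and (13),
$$\Big|\sum_{i\in H\text{ free}}(o_i(y)-o_i(y_0))\langle\theta\cdot a_i\rangle\Big|\le2R^5+O(LR^5).$$
The sum in (T3) differs from this one through the groups of $F'\cup T$ and the moved mass. These have total weight at most $K$, and a live group contributes at most $R^{10}/K$ per unit of weight. The sum in (T3) thus has absolute value at most $R^{11}$. Hence $\theta$ passes, and the cell has a lifting child. □
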